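\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\gsm}{\Gamma_{SM}}
\newcommand{\gmle}{\Gamma_{MLE}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Score Matching and the Restricted Poincar\'e Constant:\\ A Converse for Every Exponential Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score matching fits an unnormalized model without computing its partition function, at a possible cost in statistical efficiency. For exponential families, Koehler, Heckett and Risteski bounded this cost in terms of the square of the restricted Poincar\'e constant $C_F$. Their lower bound applies only after a specially constructed statistic is added to the family, and it loses a factor exponential in the dimension. We prove a converse that applies to every smooth exponential family as given. If the data distribution is a mixture of two well-connected components, then at the true parameter or a nearby one, score matching loses a factor of order $C_F$ against maximum likelihood. We also reduce the exponent in the upper bound from $2$ to the optimal value $s/(s-1)$ for statistics with $s$ derivatives. For bimodal data the local worst-case cost is therefore $C_F^{1+o(1)}$, up to smoothness and tail parameters. For any number of modes it lies between two powers of $C_F$. An explicit example shows that nearby parameters must be allowed. Finally, we remove the exponential dependence on dimension from the sparse-cut lower bound.
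\end{abstract}

\section{Introduction}

An energy-based model specifies a density only up to its normalizing constant, and this makes maximum likelihood expensive. Score matching \cite{H05} fits $\nabla_x\log p$, in which the constant does not appear. The estimator is consistent, but its asymptotic covariance $\gsm$ can be far larger than the covariance $\gmle$ of maximum likelihood.

Koehler, Heckett and Risteski \cite{KHR} related this loss to isoperimetry. For an exponential family $p_\theta\propto e^{\langle\theta,F\rangle}$ on $\R^d$, their Theorem 2 states that
\begin{equation}\label{eq:khr}
\|\gsm\|_{OP}\le 2\,C_F^2\,\|\gmle\|_{OP}^2\left(|\theta|^2\,\E\|JF\|_{OP}^4+\E|\Delta F|^2\right).
\end{equation}
Here $JF$ is the Jacobian, and $C_F$ is the Poincar\'e constant of $p_\theta$ restricted to linear combinations of the sufficient statistics. Their Theorem 3 goes the other way. If a mollified indicator of a sparse cut is appended to $F$, then the loss is at least a multiple of the ratio of the volume of the cut to its surface area. The multiple contains a factor $c^d$.

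These results do not say whether a small $C_F$ is \emph{necessary} for efficiency. The lower bound is silent about a family that someone has already chosen, unless it contains that particular statistic. The two bounds also involve different quantities, raised to different powers.

There is a real obstacle to a general converse. If the sufficient statistic is an eigenfunction of the Langevin generator, score matching is exactly efficient, however large $C_F$ is (Example~\ref{ex:eigen}). We show that for multimodal distributions this coincidence is unstable: it cannot hold even approximately on a small neighborhood of the parameter.

Let $\rho$ be the smallest number with $\gsm\preceq\rho\,\gmle$, and let $\rho^*$ be its supremum over a small neighborhood of $\theta$. Let $0=\lambda_0\le\lambda_1\le\cdots$ be the eigenvalues of the (negated) Langevin generator of $p_\theta$. Informally, our results are these.
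\begin{enumerate}[leftmargin=*]
\item \emph{The optimal exponent in the upper bound} (Theorem~\ref{thm:upper}). With $s$ derivatives of smoothness, $\rho\lesssim C_F^{s/(s-1)}$. The case $s=2$ implies \eqref{eq:khr}.
\item \emph{A converse for every family} (Theorem~\ref{thm:main}, our main result). With no added statistic and no geometric assumption,
\[
\rho^*\gtrsim\lambda_2C_F\qquad\text{and}\qquad\rho^*\gtrsim(\lambda_kC_F/k^2)^{1/3}\quad\text{for all }k\ge2 .
\]
The hidden factors depend only on a tail parameter of the statistics. A mixture of $k$ well-connected components has $\lambda_k\gtrsim1$. Thus $C_F$ determines the efficiency up to a polynomial, and for two modes the exponent is one.
\item \emph{A dimension-free sparse-cut bound} (Theorem~\ref{thm:cut}). In the setting of \cite[Theorem 3]{KHR}, the factor $c^d$ can be replaced by an absolute constant in both the hypothesis and the conclusion.
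\end{enumerate}
Section~\ref{sec:examples} gives examples that show which parts of these statements are sharp.

\section{Preliminaries}

\paragraph{Notation.} Expectations are taken under the density $p$ being considered. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q(p)$ norm of a function or vector field, and $\|\cdot\|=\|\cdot\|_2$. The letter $c$ denotes a positive absolute constant.

\paragraph{The Langevin generator.} For a smooth positive density $p$ on $\R^d$, put
\[
\cL u=-\Delta u-\nabla\log p\cdot\nabla u,\qquad \cE(u,v)=\E[\nabla u\cdot\overline{\nabla v}],\qquad\cE(u)=\cE(u,u).
\]
We use the following standard facts \cite[Chapters 1 and 3]{BGL}. The operator $\cL$ is nonnegative and essentially self-adjoint on $C_c^\infty\subset L^2(p)$. Its form domain is $H^1(p)=\{u:u,\nabla u\in L^2(p)\}$. Every smooth $u$ with $u,\cL u\in L^2(p)$ is in its domain, and then $\cE(u,v)=\E[\bar v\,\cL u]$ for all $v\in H^1(p)$. For $b>0$ the resolvent $b(b+\cL)^{-1}$ is a contraction on every $L^q(p)$, $1\le q\le\infty$.

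\begin{defn}[Higher-order spectral gaps]
For $k\ge0$ let
\[
\lambda_k=\sup_{\dim W\le k}\ \inf_{0\ne u\perp W}\frac{\cE(u)}{\|u\|^2},
\]
where $W$ ranges over subspaces of $L^2(p)$ and $u\in H^1(p)$. Then $\lambda_0=0$, and $C_P=1/\lambda_1$ is the Poincar\'e constant.
\end{defn}

By the min-max theorem, the spectrum in $[0,\lambda_k)$ consists of at most $k$ eigenvalues counted with multiplicity, each at most $\lambda_{k-1}$. The next fact is known; see \cite{KLV}.

\begin{lemma}\label{lem:mixture}
If $p=\sum_{i=1}^k\alpha_ip_i$ is a mixture and each $p_i$ has Poincar\'e constant at most $C_0$, then $\lambda_k\ge1/C_0$.
\end{lemma}
\begin{proof}
If $u$ is orthogonal to the $k$ bounded functions $\alpha_ip_i/p$, then $\|u\|^2=\sum_i\alpha_i\Var_{p_i}(u)\le C_0\cE(u)$.
\end{proof}

\paragraph{Temple's inequality.} Suppose $0\le a\le b$ and $\cL$ has no spectrum in $(a,b)$. Then $\lambda^2\ge b(\lambda-a)$ on the spectrum, so every $u$ in the domain satisfies
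\begin{equation}\label{eq:temple}
\|\cL u\|^2\ge b\,\bigl(\cE(u)-a\|u\|^2\bigr).
\end{equation}
This is a weak form of the classical inequality of Temple and Kato \cite{Kato}.

\section{The asymptotic cost of score matching: two-sided bounds}

\paragraph{Setup.} We consider families $p_\theta(x)\propto h(x)\exp\langle\theta,F(x)\rangle$, where $h>0$ and $F:\R^d\to\R^m$ are smooth and no nonzero combination of the coordinates of $F$ is constant. Let $\Theta$ be the interior of the set of $\theta$ for which the density can be normalized. We assume throughout that for every $\theta\in\Theta$,
\[
\E_{p_\theta}\|JF\|_{OP}^4<\infty,\qquad\E_{p_\theta}|\cL_\theta F|^2<\infty,
\]
where $\cL_\theta$ is the operator $\cL$ of $p_\theta$. When $h\equiv1$, as in \cite{KHR}, this holds whenever the two moments in \eqref{eq:khr} are finite.

Fix $\theta\in\Theta$ and $p=p_\theta$. Let $\Sigma_F$ be the covariance of $F$, so that $\gmle=\Sigma_F^{-1}$. Let
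\[
V=\{\langle v,F-\E F\rangle:v\in\R^m\}\subset L^2(p).
\]

\begin{defn}
The \emph{relative inefficiency} and the \emph{restricted Poincar\'e constant} at $\theta$ are
\[
\rho(\theta)=\sup_{w\ne0}\frac{\langle w,\gsm w\rangle}{\langle w,\gmle w\rangle},\qquad C_F=\sup_{0\ne f\in V}\frac{\|f\|^2}{\cE(f)}\le C_P .
\]
\end{defn}

\subsection{A variational formula}

For $f\in V$, let $Mf$ be the orthogonal projection of $\cL f$ onto $V$. Then $M$ is a symmetric operator on $V$, and $\|Mf\|=\sup\{\cE(f,g):g\in V,\ \|g\|=1\}$. Its eigenvalues $0<\mu_1\le\dots\le\mu_m$ are called \emph{Ritz values}, and its eigenvectors \emph{Ritz vectors}. Note that $\mu_1=1/C_F$. The following restates the known formula for $\gsm$ \cite{FL,KHR,NY}.

\begin{prop}\label{prop:formula}
$\displaystyle\rho(\theta)=\sup_{0\ne f\in V}\|\cL f\|^2/\|Mf\|^2$. In particular $\rho(\theta)\ge1$, and a unit Ritz vector $f$ with Ritz value $\mu$ satisfies $\|\cL f\|^2\le\rho(\theta)\mu^2$.
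\end{prop}
\begin{proof}
The loss $\Delta\log p_\theta+\frac12|\nabla\log p_\theta|^2$ is quadratic in $\theta$, with gradient $-\cL_\theta F$ and Hessian $JF\,JF^T$. Hence $\hat\theta_{SM}-\theta=\hat\E[JF\,JF^T]^{-1}\hat\E[\cL F]$, where $\hat\E$ is the sample average. Since $\E\cL F=0$, the central limit theorem gives $\gsm=A^{-1}DA^{-1}$, with $A=\E[JF\,JF^T]\succ0$ and $D=\E[\cL F\,\cL F^T]$. For $w=Av$ and $f=\langle v,F-\E F\rangle$ we get
\[
\langle w,\gsm w\rangle=v^TDv=\|\cL f\|^2,\qquad\langle w,\gmle w\rangle=v^TA\Sigma_F^{-1}Av=\|Mf\|^2.\qedhere
\]
\end{proof}

\subsection{An upper bound with the optimal exponent}

For $s\ge2$ we measure smoothness of order $s$ by
\[
\beta_s=\sup_{f\in V,\ \|f\|=1}\|\cL^{s/2}f\|^{2/s}\in(0,\infty].
\]

\begin{theorem}[Efficiency for smooth statistics]\label{thm:upper}
For every $s\ge2$,
\[
\gsm\preceq(\beta_sC_F)^{s/(s-1)}\,\gmle .
\]
\end{theorem}

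\begin{remark}
If $\cL F,\dots,\cL^jF$ are square integrable, then $\beta_{2j}^{2j}\le\|\gmle\|_{OP}\,\E|\cL^jF|^2$. So $\beta_{2j}$ is controlled by $\gmle$ and by moments of derivatives of $F$ and $\log p$, with no isoperimetric quantity involved. For $h\equiv1$ we have $-\cL F=JF\,JF^T\theta+\Delta F$, and the case $s=2$ gives \eqref{eq:khr}. Example~\ref{ex:smooth} shows that the exponent is optimal for every even $s$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $f\in V$ have norm one, and put $\mu=\cE(f)\ge1/C_F$. Then $\|Mf\|\ge\mu$. H\"older's inequality for the spectral measure of $f$ gives
\[
\|\cL f\|^2\le\mu^{(s-2)/(s-1)}\,\|\cL^{s/2}f\|^{2/(s-1)} .
\]
So $\|\cL f\|^2/\|Mf\|^2\le(\beta_s/\mu)^{s/(s-1)}$, and Proposition~\ref{prop:formula} applies.
\end{proof}

\subsection{Lower bounds for every exponential family}

Our converse concerns a neighborhood of $\theta$ that is small enough for the distribution to be almost unchanged. Its radius depends on the tails of the statistics.

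\begin{defn}[Tail parameter]\label{def:tail}
Let $K_1,K_2\ge1$ be the smallest numbers such that
\[
\|g\|_q\le K_1q\,\|g\|\quad\text{for all }q\ge1,\qquad\|\nabla g\|_4\le K_2\|\nabla g\|,
\]
for all $g\in V$. Let $B_\infty=\sup_{0\ne g\in V}\|g\|_\infty/\|g\|\in[1,\infty]$. Define
\[
B=\min\{B_\infty,\ 20K_1\log_2(2K_1K_2)\},\qquad\epsilon_0=\frac1{2000B}.
\]
\end{defn}

The parameter $B$ is always finite. Indeed, $K_1$ is the subexponential norm of the whitened statistics, which is finite because $\theta$ is an interior point. Also $K_2^4\le C_F^2\|\gmle\|_{OP}^2\E\|JF\|_{OP}^4$, and $K_2$ enters only through its logarithm.

For $0<\epsilon\le\epsilon_0$ put
\[
\cN_\epsilon=\{\theta+v:v^T\Sigma_Fv\le\epsilon^2\},\qquad\rho^*_\epsilon=\sup_{\theta'\in\cN_\epsilon}\rho(\theta').
\]
Lemma~\ref{lem:tilt} shows that $\cN_\epsilon\subset\Theta$, that $\chi^2(p_{\theta'},p_\theta)\le10^{-4}$ on $\cN_\epsilon$, and that $C_F$ changes there by at most a factor of two. In the next theorem, $C_F$ and $\lambda_k$ are evaluated at $\theta$.

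\begin{theorem}[Inefficiency from a large restricted Poincar\'e constant]\label{thm:main}
There is an absolute constant $c>0$ such that the following hold for every family as in the setup, every $\theta\in\Theta$, every $k\ge2$ and every $0<\epsilon\le\epsilon_0$.
\begin{enumerate}[label=(\alph*)]
\item There is a direction $v$ with $v^T\Sigma_Fv=1$ such that, for all $|t|\le\epsilon_0$,
\[
\max\{\rho(\theta),\rho(\theta+tv)\}\ge c\,t^2\lambda_k\min\{C_F,1/\lambda_{k-1}\}.
\]
In particular, since $C_F\le1/\lambda_1$,
\[
\rho^*_\epsilon\ge c\,\epsilon^2\lambda_2\,C_F .
\]
\item $\rho^*_\epsilon\ge c\,(\epsilon^2\lambda_kC_F/k^2)^{1/3}$.
\item If $C_F\le1/(2\lambda_{k-1})$, then already $\rho(\theta)\ge\lambda_kC_F/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Some factor such as $\lambda_k$ must appear. Rescaling $x$ changes $C_F$ but leaves $\rho$ and $\lambda_kC_F$ unchanged. For the location family of $N(0,\sigma^2)$ we have $\rho\equiv1$, $C_F=\sigma^2$ and $\lambda_2C_F=2$.
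\end{remark}

Theorems~\ref{thm:upper} and~\ref{thm:main}, together with Lemmas~\ref{lem:mixture} and~\ref{lem:tilt}, give the following characterization.

\begin{corollary}\label{cor:mixture}
Suppose $p_\theta$ is a mixture of $k\ge2$ distributions with Poincar\'e constants at most $C_0$. Let $\rho^*=\rho^*_{\epsilon_0}$, and let $\bar\beta_s$ be the supremum of $\beta_s$ over $\cN_{\epsilon_0}$. If $k=2$, then for every $s\ge2$,
\[
\frac{c\,C_F}{B^2C_0}\ \le\ \rho^*\ \le\ (2\bar\beta_sC_F)^{s/(s-1)} .
\]
For general $k$, the same holds with the left side replaced by $c\,\bigl(C_F/(k^2B^2C_0)\bigr)^{1/3}$.
\end{corollary}

For instance, consider a sequence of two-component problems with $C_F\to\infty$, in which $B$, $C_0$ and each fixed $\bar\beta_s$ are at most $C_F^{o(1)}$. Then $\rho^*=C_F^{1+o(1)}$, whatever the sufficient statistics are.

\paragraph{Proof sketch.} Let $f$ be a unit Ritz vector with a small Ritz value $\mu$. Moving the parameter so that $p$ is tilted by $e^{tf}$ replaces $\cL f$ by $\cL f-t|\nabla f|^2$. If the family is one-dimensional, efficiency at both parameters therefore forces $\cL f$ and $|\nabla f|^2$ to have $L^2$ norms of order $\mu$.

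To rule this out, consider $u=e^{i\omega f}$ for real $\omega$. The chain rule gives $\cL u=(i\omega\cL f+\omega^2|\nabla f|^2)u$, so
\begin{equation}\label{eq:wave}
\|u\|=1,\qquad\cE(u)=\omega^2\cE(f),\qquad\|\cL u\|^2=\omega^2\|\cL f\|^2+\omega^4\|\nabla f\|_4^4 .
\end{equation}
We can choose $\omega$ so that $\cE(u)$ lies inside a gap of the spectrum. Temple's inequality then makes one of the last two terms large.

With several statistics there is a further difficulty. After the tilt, $f$ is no longer a Ritz vector, and the other statistics might cancel the term $t|\nabla f|^2$. For (a), we show that the available correction has too little Dirichlet energy to do so. For (b), no gap is available, and we instead use many frequencies $\omega$ at once. The full proof is in Appendix~\ref{app:main}.

\subsection{A dimension-free lower bound from sparse cuts}

We return to the construction of \cite[Theorem 3]{KHR}, where no change of parameter is needed. Let $p$ belong to a family with statistics $F_1$, whose centered span is $V_1$. Let $S$ be a smooth domain with compact nonempty boundary of reach $\tau>0$. (The reach is the largest $\tau$ such that every point at distance less than $\tau$ from $\partial S$ has a unique nearest point on $\partial S$.) Let $\psi_\gamma$ be a smooth probability density supported in the ball of radius $\gamma$ about the origin. Put
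\[
F_2=1_S*\psi_\gamma,\qquad T=\{x:\dist(x,\partial S)\le\gamma\},\qquad G=\sup_{g\in V_1,\,\|g\|=1}\ \sup_T|\nabla g| .
\]
Let $\delta_1=\dist_{L^2(p)}(1_S-p(S),V_1)^2/\Var(1_S)$ be the fraction of the variance of $1_S$ that $F_1$ does not explain.

\begin{theorem}[Inefficiency from a cut statistic]\label{thm:cut}
Suppose $\gamma\le\tau/(2d)$, $\gamma\sup_T|\nabla\log p|\le1$, and $F_2$ is not an affine function of $F_1$. In the family with statistics $(F_1,F_2)$, at the distribution $p$,
\[
\rho\ge\frac{c\,\delta_1}{1+\gamma^2G^2}\cdot\frac{\min\{p(S),1-p(S)\}}{\gamma\int_{\partial S}p},
\]
where $c>0$ is an absolute constant.
\end{theorem}

\begin{remark}
In \cite{KHR} it is assumed that $\gamma<c\tau/d$ and $\gamma(1+|\theta|)\sup_T\|JF_1\|_{OP}<c^d$. These conditions imply our conditions on $\gamma$, and they give $\gamma^2G^2\le\|\Sigma_{F_1}^{-1}\|_{OP}$. The prefactor obtained there is $\delta c^d/(1+\|\Sigma_{F_1}^{-1}\|_{OP})$ for some $\delta\le\delta_1$. (Their statement prints $\Sigma_{F_1}$, while their proof yields its inverse.) So we gain a factor exponential in $d$ and allow exponentially wider mollifiers. The proof is in Appendix~\ref{app:cut}.
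\end{remark}

\section{Related work}

Score matching is due to Hyv\"arinen \cite{H05}, and its asymptotic covariance in exponential families was derived by Forbes and Lauritzen \cite{FL}. The closest work to ours is \cite{KHR}, from which we take the problem, the restricted Poincar\'e constant and the cut statistic. Qin and Risteski \cite{QR} extended \eqref{eq:khr} to general parametric families and other diffusions, keeping the square of the Poincar\'e constant. Pabbaraju et al.\ \cite{PRS} bounded the restricted constant for polynomial statistics, and Smedira et al.\ \cite{SJM} proved finite-sample bounds for such families. All of these bound the error from above.

The insensitivity of score matching to mixture weights was discussed by Song and Ermon \cite{SE} and by Wenliang and Kanagawa \cite{WK}. L\"utke Schwienhorst, Klein and Lederer \cite{LKL} proved inefficiency for the weight of a two-component Gaussian mixture. Miyatake \cite{Miy} proved variance growth with the degree for polynomial approximations of a fixed score. These lower bounds concern particular models. Nagai and Yano \cite{NY} characterized exact efficiency at a given parameter. In our notation their condition is $\cL V=V$, which is the case $\rho=1$ of Proposition~\ref{prop:formula}. We know of no earlier lower bound in terms of $C_F$ for arbitrary families.

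Koehler, Lee and Vuong \cite{KLV} used higher-order spectral gaps to analyze sampling from a data-based initialization. The ratio $\lambda_k/k^2$ also appears in the improved Cheeger inequality of Kwok et al.\ \cite{KLLOT} and in Liu's bound on eigenvalue ratios \cite{Liu}. Lemma~\ref{lem:interp} is in a similar spirit but does not use those results.

\section{Examples}\label{sec:examples}

All three examples are built from the double well
\[
\pi_\kappa(x)\propto\cosh^2(x)\exp\left(-\tfrac\kappa2\sinh^2x\right),\qquad\kappa>0\text{ small},
\]
which is the squared ground state of a potential studied by Razavy \cite{Raz}. Direct differentiation shows that $\phi=\tanh$ satisfies $\cL\phi=\kappa\phi$.

On $x>0$, in the variable $y=x+\frac12\log\kappa$, the density is within constant factors of the log-concave density proportional to $\exp(2y-e^{2y}/8)$, restricted to a half-line that contains $[0,\infty)$. That distribution has bounded variance. A log-concave distribution on $\R$ has Poincar\'e constant at most $12$ times its variance \cite{Bob}. By bounded perturbation and symmetry, $\pi_\kappa$ is a mixture of two distributions with Poincar\'e constants $O(1)$. Hence $\lambda_2\gtrsim1$ and $\lambda_1=\kappa$. Moreover,
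\[
\Var(\phi)\asymp1,\qquad\cE(\phi)\asymp\kappa,\qquad\E(\phi')^4\le\cE(\phi).
\]
Each example has a single bounded statistic of variance $\asymp1$, so $B=O(1)$ at $\theta=0$. The densities $p_t$ with $|t|\le1$ are comparable to $p_0$, and Proposition~\ref{prop:formula} gives
\begin{equation}\label{eq:onedim}
\rho(t)\asymp\bigl\|\cL F-t|\nabla F|^2\bigr\|^2/\cE(F)^2,
\end{equation}
with the right side computed under $p_0$.

\begin{example}[Nearby parameters are needed]\label{ex:eigen}
Take $h=\pi_\kappa$ and $F=\phi$. Then $C_F=1/\kappa$ at $\theta=0$, and yet $\rho(0)=1$. By \eqref{eq:onedim}, $\rho(t)\lesssim1+t^2/\kappa$. Theorem~\ref{thm:main}(a) gives a matching lower bound for $|t|\le\epsilon_0$. So its dependence on both $t$ and $C_F$ is optimal.
\end{example}

\begin{example}[With more modes the exponent drops]\label{ex:four}
For small $\eta$, take $h=\pi_{\eta^6}\otimes\pi_{\eta^2}$ and $F(x,y)=\phi(x)+\eta\phi(y)$. By tensorization, $h$ is a mixture of four distributions with Poincar\'e constants $O(1)$. We have $\cE(F)\asymp\eta^4$ and
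\[
\cL F-t|\nabla F|^2=\eta^6\phi(x)+\eta^3\phi(y)-t\phi'(x)^2-t\eta^2\phi'(y)^2 .
\]
Each term has squared norm $O(\eta^6)$. Hence $\rho(t)\lesssim\eta^{-2}\asymp\sqrt{C_F}$ for all $|t|\le1$. This matches Theorem~\ref{thm:main}(a) with $k=4$, since $\lambda_3=\eta^2+\eta^6$ and $\lambda_4\gtrsim1$. So the minimum in (a) cannot be removed, and the exponent in (b) cannot exceed $1/2$.
\end{example}

\begin{example}[The upper exponent is optimal]\label{ex:smooth}
Fix an even $s\ge2$, and let constants depend on $s$. Take $h=\pi_\kappa$ and $F=\phi+\omega^{-s}\sin\omega x$, where $\omega^{2-2s}=\kappa$. Every derivative of $\log\pi_\kappa$ is $O(1+\kappa e^{2|x|})$, so its moments are bounded uniformly in $\kappa$. Therefore $\|\cL^j\sin\omega x\|\lesssim\omega^{2j}$ for $j\le s/2$, and $\beta_s\lesssim1$. Also $\kappa\Var(F)\le\cE(F)\lesssim\kappa$, so $C_F\asymp1/\kappa$.

Integration by parts gives $\E\cos2\omega x=O(1/\omega)$, so $\|\sin\omega x\|\asymp1$. Thus $\|\cL F\|\gtrsim\omega^{2-s}$, and \eqref{eq:onedim} gives $\rho(0)\gtrsim\omega^{2s}\asymp C_F^{s/(s-1)}$.
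\end{example}

\section{Conclusion}

For multimodal data, and up to smoothness and tail parameters, a small restricted Poincar\'e constant is both necessary and sufficient for score matching to be efficient near the true parameter. With two modes the exponent is one. With arbitrarily many modes we have not determined the best exponent in the lower bound; it lies between $1/3$ and $1/2$. We also do not claim that the dependence on $B$ is optimal. Our results concern asymptotic covariances, and a finite-sample converse for arbitrary families remains open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Tilting the distribution}

Set $q=\infty$ if $B=B_\infty$, and $q=20\log_2(2K_1K_2)$ otherwise. In both cases
\begin{equation}\label{eq:qnorm}
\|g\|_q\le B\|g\|\qquad(g\in V).
\end{equation}
Call a function or vector field $Z$ \emph{$z$-tame} if $\|Z\|\le z$ and $\|Z\|_4\le32K_1K_2^2z$. Every $g\in V$ is $\|g\|$-tame, and $\nabla g$ is $\|\nabla g\|$-tame. If $Z$ is $z$-tame, then H\"older's inequality and interpolation give, for any function $U$,
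\begin{equation}\label{eq:holder}
\|UZ\|\le\|U\|_q\,\|Z\|^{1-4/q}\,\|Z\|_4^{4/q}\le2z\|U\|_q .
\end{equation}
For finite $q$, the last step uses $32K_1K_2^2\le(2K_1K_2)^5=2^{q/4}$.

Let $f=\langle v,F-\E F\rangle$ have norm one, and let $|t|\le\epsilon_0$. Then $p_{\theta+tv}=wp$, where $w=e^{tf}/\E e^{tf}$. We write $\cL_t$, $\cE_t$, $M_t$, $\Var_t$ and $\|\cdot\|_{(t)}$ for the operators, forms and $L^2$ norm of $wp$. We identify its space of centered statistics with $V$ by subtracting means. Note that
\begin{equation}\label{eq:Lt}
\cL_tf=\cL f-t|\nabla f|^2 .
\end{equation}

\begin{lemma}\label{lem:tilt}
We have $\theta+tv\in\Theta$, $\ \E e^{tf}\le2$ and $\|w-1\|_q\le1/200$. Every $z$-tame $Z$ satisfies
\[
\|(w-1)Z\|\le z/100,\qquad\|wZ\|\le1.01z,\qquad\|Z\|_{(t)}\le1.01z .
\]
For $0\ne g\in V$, the ratios $\Var_t(g)/\|g\|^2$ and $\cE_t(g)/\cE(g)$ lie in $[0.98,1.02]$. Consequently, the Ritz values under $wp$ satisfy $\mu_i/2\le\mu_i^t\le2\mu_i$.
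\end{lemma}
\begin{proof}
We have $\|f^n\|_q\le n!\,(eB)^n$ for $n\ge1$. This is clear for $q=\infty$, and otherwise it follows from $\|f\|_{nq}\le K_1nq=Bn$. Hence
\[
\|e^{tf}-1\|_q\le\sum_{n\ge1}(eB|t|)^n\le1/400 .
\]
The series converges for all unit $f\in V$ whenever $|t|<1/(eB)$, so $\theta+tv$ is an interior point. By Jensen's inequality $1\le\E e^{tf}\le1+1/400$, and therefore $\|w-1\|_q\le1/200$.

The bounds on $Z$ follow from \eqref{eq:holder} and $\|Z\|_{(t)}^2\le\|wZ\|\|Z\|$. Apply them to $g$ and $\nabla g$, and note that $|\E wg|=|\E(w-1)g|\le\|g\|/100$. This bounds the two ratios. The last claim follows from the Courant--Fischer theorem.
\end{proof}

\subsection{Lower bounds from a gap in the spectrum}

We need to remove the low-frequency part of a function while keeping control of its $L^q$ norm. The resolvent does this.

\begin{lemma}\label{lem:filter}
Suppose $\cL$ has no spectrum in $(a,b)$, where $0<a<b$. Let $Q=I-b(b+\cL)^{-1}$. For $u\in H^1(p)$ and $1\le\ell\le\infty$,
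\[
\|Qu\|_\ell\le2\|u\|_\ell,\qquad\|Qu\|^2\le\frac{\cE(u)}{4b},\qquad\cE(Qu)\le\cE(u),\qquad\cE(u,Qu)\ge\frac{\cE(u)-a\|u\|^2}2 .
\]
\end{lemma}
\begin{proof}
The first bound holds because the resolvent is a contraction. The others follow from the spectral theorem. Indeed, $Q$ has multiplier $\lambda/(b+\lambda)\le\min\{1,\sqrt{\lambda/(4b)}\}$, and $\lambda^2/(b+\lambda)\ge(\lambda-a)/2$ when $\lambda\le a$ or $\lambda\ge b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Apply \eqref{eq:temple}, with $(a,b)=(\lambda_{k-1},\lambda_k)$, to a unit Ritz vector with value $\mu_1\ge2\lambda_{k-1}$. Proposition~\ref{prop:formula} gives $\rho(\theta)\mu_1^2\ge\lambda_k\mu_1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $a=\max\{\lambda_{k-1},\mu_1\}>0$ and $b=\lambda_k$. Let $j$ be the largest index with $\mu_j\le2a$. Let $f=\langle v,F-\E F\rangle$ be a unit Ritz vector with value $\mu=\mu_j$. This defines $v$, independently of $t$.

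Fix $|t|\le\epsilon_0$ and let $r=\max\{\rho(\theta),\rho(\theta+tv)\}\ge1$. We must show that $r\ge ct^2b/a$. Since $|t|\le1$, we may assume
\begin{equation}\label{eq:small}
ra/b\le1/64 .
\end{equation}
Then $a<b$, and $\cL$ has no spectrum in $(a,b)$. By Proposition~\ref{prop:formula}, $\|\cL f\|\le\sqrt r\mu$.

\medskip\noindent\emph{Step 1: two consequences of Temple's inequality.} If $j<m$, then $\mu_{j+1}>2a$, and the argument for (c) gives
\begin{equation}\label{eq:ritzgap}
\mu_{j+1}\ge b/(2r).
\end{equation}
Next let $u=e^{i\omega f}$ with $\omega=\sqrt{2a/\mu}$, so that $\cE(u)=2a$. By \eqref{eq:wave}, $u$ is in the domain of $\cL$. By \eqref{eq:temple} and \eqref{eq:small},
\[
ab\le\|\cL u\|^2\le2ar\mu+4a^2K_2^4\le ab/16+4a^2K_2^4 .
\]
Using \eqref{eq:small} once more, we obtain
\begin{equation}\label{eq:K2}
b/a\le8K_2^4,\qquad8r\le K_2^4 .
\end{equation}
These two bounds are used only to check tameness.

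\medskip\noindent\emph{Step 2: an equation for the correction.} Write $f=f_0+g$ with $f_0,g\in V$, where $f_0$ is in the span of the first $j$ Ritz vectors under $wp$, and $g$ is in the span of the others. (If $j=m$, then $g=0$.) Proposition~\ref{prop:formula} at $\theta+tv$ and Lemma~\ref{lem:tilt} give
\[
\|\cL_tf_0\|_{(t)}^2\le r(2\mu)^2\Var_t(f_0)\le r(2\mu)^2\Var_t(f)\le8r\mu^2 .
\]
If $g\ne0$, Lemma~\ref{lem:tilt} also gives $\cE(g)/\|g\|^2\ge\mu_{j+1}^t/2\ge\mu_{j+1}/4$. So by \eqref{eq:ritzgap},
\begin{equation}\label{eq:fast}
\|g\|^2\le(8r/b)\,\cE(g).
\end{equation}
By \eqref{eq:Lt}, we have the pointwise identity $\cL_tg+t|\nabla f|^2=\cL f-\cL_tf_0$. Let $\xi\in H^1(p)$ be $z$-tame, possibly complex-valued. Multiply the identity by $w\xi$ and integrate by parts under $wp$. This gives
\begin{equation}\label{eq:test}
\Bigl|\E[w\nabla g\cdot\nabla\xi]+t\,\E[w\xi|\nabla f|^2]\Bigr|\le\|w\xi\|\,\|\cL f\|+\|\xi\|_{(t)}\|\cL_tf_0\|_{(t)}\le4\sqrt r\,\mu z .
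\end{equation}
To justify the integration by parts, first replace $\xi$ by $\chi_n\xi$, where $\chi_n\uparrow1$ are smooth compactly supported cutoffs with $\|\nabla\chi_n\|_\infty\to0$. Then $\chi_n\xi\to\xi$ in both $H^1(p)$ and $L^2(wp)$. Since $w\nabla g\in L^2(p)$ and $\cL_tg\in L^2(wp)$, we can pass to the limit.

\medskip\noindent\emph{Step 3: the correction has small energy.} Take $\xi=Qg$ and $z=\sqrt{\cE(g)/b}$. By \eqref{eq:fast}, $\|g\|\le\sqrt{8r}\,z$. By Lemma~\ref{lem:filter} and \eqref{eq:K2}, we have $\|\xi\|\le z$ and $\|\xi\|_4\le8K_1\|g\|\le8K_1K_2^2z$. So $\xi$ is $z$-tame.

By \eqref{eq:small} and \eqref{eq:fast}, $a\|g\|^2\le\cE(g)/8$. Hence
\[
\E[w\nabla g\cdot\nabla\xi]\ge\cE(g,Qg)-\|(w-1)\nabla g\|\,\|\nabla\xi\|\ge\left(\tfrac7{16}-\tfrac1{100}\right)\cE(g)\ge\cE(g)/3 .
\]
By \eqref{eq:holder} and \eqref{eq:qnorm}, $\|\xi\nabla f\|\le2\sqrt\mu\,\|\xi\|_q\le4B\sqrt\mu\,\|g\|$. Therefore
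\[
\bigl|t\,\E[w\xi|\nabla f|^2]\bigr|\le|t|\,\|\xi\nabla f\|\,\|w\nabla f\|\le8|t|B\mu\|g\|\le\sqrt r\,\mu z .
\]
Now \eqref{eq:test} gives $\cE(g)/3\le5\sqrt r\,\mu z$. In other words,
\begin{equation}\label{eq:energy}
\|\nabla g\|\le15\mu\sqrt{r/b}.
\end{equation}

\medskip\noindent\emph{Step 4: a test function that detects $|\nabla f|^2$.} Let $\zeta=u\,\overline{Qu}$, with $u$ as in Step 1. By Lemma~\ref{lem:filter},
\[
|\zeta|\le2,\qquad\|\zeta\|\le\sqrt{a/b},\qquad\|\nabla\zeta\|\le2\|\nabla u\|+\|\nabla Qu\|\le5\sqrt a .
\]
By \eqref{eq:K2}, $\|\zeta\|_4\le2\le6K_2^2\sqrt{a/b}$. So $\zeta$ is $\sqrt{a/b}$-tame. The last bound of Lemma~\ref{lem:filter} gives
\[
a/2\le\cE(u,Qu)=\E[\overline{Qu}\,\cL u]=i\omega\,\E[\zeta\cL f]+\omega^2\,\E[\zeta|\nabla f|^2].
\]
The first term on the right has modulus at most $\sqrt{2a\mu}\sqrt{ra/b}\le a/4$. Hence $|\E[\zeta|\nabla f|^2]|\ge a/(4\omega^2)=\mu/8$. Inserting the weight $w$ changes this expectation by at most $2\|(w-1)\nabla f\|\|\nabla f\|\le\mu/50$. So
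\[
\bigl|\E[w\zeta|\nabla f|^2]\bigr|\ge\mu/10 .
\]
Finally, apply \eqref{eq:test} to $\zeta$ and use \eqref{eq:energy}:
\[
\frac{|t|\mu}{10}\le\|w\nabla g\|\,\|\nabla\zeta\|+4\mu\sqrt{ra/b}\le154\,\mu\sqrt{ra/b}.
\]
Thus $r\ge1540^{-2}\,t^2b/a$, as required.
\end{proof}

\subsection{Lower bounds without a gap}

\begin{lemma}\label{lem:interp}
Let $f$ be real, smooth and nonconstant, with $f$, $\cL f$ and $|\nabla f|^2$ in $L^2(p)$. For every $k\ge1$,
\[
\lambda_k\,\cE(f)^3\le802\,k^2\,\|\cL f\|^2\,\|\nabla f\|_4^4 .
\]
\end{lemma}
\begin{proof}
Put $\mu=\cE(f)>0$ and $N=20k$. For $n=1,\dots,N$ let
\[
\omega_n=n\|\cL f\|/\mu>0,\qquad Z_n=e^{i\omega_nf}\nabla f/\sqrt\mu .
\]
The $Z_n$ are unit vectors in $L^2(p;\mathbb C^d)$. Integration by parts gives $i\omega\E[e^{i\omega f}|\nabla f|^2]=\E[e^{i\omega f}\cL f]$ for real $\omega$. Hence $|\langle Z_n,Z_{n'}\rangle|\le1/|n-n'|$ for $n\ne n'$. The operator $R=\sum_nZ_nZ_n^*$ therefore has squared Hilbert--Schmidt norm
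\[
\|R\|_{HS}^2=\sum_{n,n'}|\langle Z_n,Z_{n'}\rangle|^2\le(1+\pi^2/3)N\le5N .
\]
Let $\phi_i$ be an orthonormal eigenbasis for the spectrum of $\cL$ in $(0,\lambda_k)$, with eigenvalues $\nu_i$. There are at most $k$ of these. Let $P$ be the orthogonal projection onto the span of the orthonormal fields $\nabla\phi_i/\sqrt{\nu_i}$. Then
\[
\sum_n\|PZ_n\|^2=\Tr(PR)\le\sqrt k\,\|R\|_{HS}\le N/2 .
\]
Choose $n$ with $\|PZ_n\|^2\le1/2$, and let $u=e^{i\omega_nf}$. Since $\nabla u$ is a multiple of $Z_n$,
\[
\sum_i\nu_i|\langle u,\phi_i\rangle|^2=\|P\nabla u\|^2\le\cE(u)/2 .
\]
So at least half of $\cE(u)$ comes from the spectrum in $[\lambda_k,\infty)$, and $\|\cL u\|^2\ge\lambda_k\cE(u)/2$. Now use \eqref{eq:wave}, divide by $\omega_n^2$, and recall that $\|\nabla f\|_4^4\ge\mu^2$:
\[
\lambda_k\mu/2\le\|\cL f\|^2+\omega_n^2\|\nabla f\|_4^4\le401\,k^2\,\|\cL f\|^2\|\nabla f\|_4^4/\mu^2.\qedhere
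\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $f=\langle v,F-\E F\rangle$ be a unit Ritz vector with value $\mu=1/C_F$. Let $r$ be the largest value of $\rho$ at the three points $\theta$ and $\theta\pm\epsilon v$. Then $\|\cL f\|\le\sqrt r\mu$.

Take $t=\pm\epsilon$ and a unit $g\in V$. By \eqref{eq:Lt}, \eqref{eq:holder}, \eqref{eq:qnorm} and Lemma~\ref{lem:tilt},
\[
|\cE_t(f,g)|=\bigl|\E[wg(\cL f-t|\nabla f|^2)]\bigr|\le\|wg\|\,\|\cL f\|+\epsilon\|g\nabla f\|\,\|w\nabla f\|\le1.01\sqrt r\mu+4\epsilon B\mu .
\]
Since $\Var_t(g)\ge0.98$, this gives $\|M_tf\|_{(t)}\le2\sqrt r\mu$. Proposition~\ref{prop:formula} then gives $\|\cL_tf\|_{(t)}\le2r\mu$. On the set $\{tf\ge0\}$ we have $w\ge1/2$, so by \eqref{eq:Lt},
\[
\epsilon\,\bigl\||\nabla f|^21_{\{tf\ge0\}}\bigr\|\le\|\cL f\|+\sqrt2\,\|\cL_tf\|_{(t)}\le4r\mu .
\]
The sets for the two signs of $t$ cover $\R^d$, so $\|\nabla f\|_4^4\le32r^2\mu^2/\epsilon^2$. Lemma~\ref{lem:interp} now gives $\lambda_k\mu^3\le802\cdot32\,k^2r^3\mu^4/\epsilon^2$. Hence $r^3\ge c\,\epsilon^2\lambda_kC_F/k^2$.
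\end{proof}

\section{Proof of Theorem~\ref{thm:cut}}\label{app:cut}

Put $\sigma=\int_{\partial S}p$, $\ \nu=\Var(1_S)\le1/4$ and $f=F_2-\E F_2$.

\paragraph{Tube estimates.} As in \cite{KHR}, we use normal coordinates. Let $n(y)$ be the outer unit normal. The map $(y,s)\mapsto y+s\,n(y)$ is a diffeomorphism from $\partial S\times[-\gamma,\gamma]$ onto $T$, and the image of $(y,s)$ is at distance $|s|$ from $\partial S$. Its Jacobian is $\prod_{i=1}^{d-1}(1+s\kappa_i(y))$, where the principal curvatures satisfy $|\kappa_i|\le1/\tau$; see \cite{Fed} and \cite[Proposition 6.1]{NSW}.

By our assumptions on $\gamma$, the Jacobian lies in $[1/2,2]$, and $p(y+s\,n(y))/p(y)$ lies in $[1/e,e]$. Along each normal segment, $F_2$ goes from $1$ to $0$. Therefore
\[
p(T)\le11\gamma\sigma,\qquad\E|\nabla f|\ge\sigma/6 .
\]
Both $\nabla f$ and $\cL f$ vanish outside $T$. By Cauchy--Schwarz, $(\E|\nabla f|)^2\le p(T)\cE(f)$, and so
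\begin{equation}\label{eq:L1}
\E|\nabla f|\le66\gamma\,\cE(f).
\end{equation}

\paragraph{Lower bounding $\|\cL f\|$.} Since $|F_2-\frac12|\le\frac12$, integration by parts gives
\begin{equation}\label{eq:num}
\cE(f)=\E[(F_2-\tfrac12)\cL f]\le\tfrac12\sqrt{p(T)}\,\|\cL f\| .
\end{equation}

\paragraph{Upper bounding $\|Mf\|$.} Note that $\nu\ge\frac12\min\{p(S),1-p(S)\}$. If $11\gamma\sigma>\delta_1\nu/4$, the theorem follows from $\rho\ge1$. Otherwise $\|F_2-1_S\|\le\sqrt{p(T)}\le\frac12\sqrt{\delta_1\nu}$, and so
\[
\dist(f,V_1)\ge\tfrac12\sqrt{\delta_1\nu},\qquad\|f\|\le\tfrac32\sqrt\nu .
\]
Let $g=g_1+\alpha f$ have norm one, with $g_1\in V_1$. Then $|\alpha|\le2/\sqrt{\delta_1\nu}$ and $\|g_1\|\le1+|\alpha|\|f\|\le4/\sqrt{\delta_1}$. By \eqref{eq:L1} and $\nu\le1/4$,
\[
\cE(f,g)\le G\|g_1\|\,\E|\nabla f|+|\alpha|\,\cE(f)\le\frac{2(1+66\gamma G)}{\sqrt{\delta_1\nu}}\,\cE(f).
\]
Taking the supremum over $g$ gives the same bound for $\|Mf\|$. Combining it with \eqref{eq:num} and Proposition~\ref{prop:formula},
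\[
\rho\ge\frac{\|\cL f\|^2}{\|Mf\|^2}\ge\frac{\delta_1\nu}{11\gamma\sigma\,(1+66\gamma G)^2},
\]
which proves the theorem. \qed

\end{document}
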